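# Conservative Dueling Bandits: Short Proofs through Likelihood Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

A conservative dueling bandit learns from pairwise comparisons while keeping its cumulative score above a $(1-\alpha)$ fraction of a baseline's. Deb, Ghavamzadeh and Banerjee (2026) proved anytime safety and sublinear regret for two such algorithms: MaxInP-BC for linear utilities and BTIGW-BC for general ones. We give simpler proofs of both theorems, with the same algorithms, parameters and bounds. For linear utilities, we consider the estimate the learner would hold if the current duel ended in a tie. Its likelihood ratio and strong convexity give the required confidence ellipsoid, without sub-Gaussian estimates, mixture integrals or self-normalised bounds. For general utilities, Markov's inequality applied to one product replaces three separate concentration arguments. The only probabilistic results we quote are the inequalities of Markov and Ville.

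## 1 Introduction

People often find it easier to choose between two options than to grade one. Dueling bandits model learning from such choices (Yue et al., 2012). In the contextual problem, sublinear regret is attainable for linear utilities (Saha, 2021) and for classes that admit an online regression oracle (Sekhari et al., 2023). Low regret still allows poor early rounds, however. Conservative bandits exclude these by requiring cumulative performance to stay close to that of a baseline at all times (Wu et al., 2016; Kazerouni et al., 2017).

Deb et al. (2026) brought this requirement to preference feedback. Their Theorems 3.1 and 4.1 establish safety, finitely many fallbacks and sublinear regret, and we know of no other proof of these theorems. The main work in both is probabilistic. The linear proof passes through Hoeffding's lemma, a Gaussian mixture of supermartingales and the self-normalised inequality of Abbasi-Yadkori et al. (2011), and then converts a gradient bound into a parameter bound. The general proof moves from logistic loss to observed squared error, from observed to expected squared error, and from expected to realised regret. Each of these three moves has its own concentration argument.

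We avoid these intermediate quantities by working with likelihood ratios. Confidence sets can be derived from online prediction (Abbasi-Yadkori et al., 2012; Emmenegger et al., 2023), even when the predictor appears only in the analysis (Lee et al., 2024; Kirschner et al., 2025; Clerico et al., 2025, Theorem 2.2). Square roots of likelihood ratios are likewise a standard link between logarithmic loss and estimation error (Zhang, 2006; Foster et al., 2021). Our contribution is the choice of a predictor and a product for which the calculations are short and fit the constants built into the two algorithms.

1. **Linear utilities:** A predictor that treats the pending comparison as a tie obeys a one-step loss inequality. Summing it yields the confidence radius of MaxInP-BC. Its error term is the same potential that bounds the algorithm's regret.

2. **General utility functions:** We multiply the square-root likelihood ratio by $1+\eta r_t$, where $r_t$ is the realised gap. The squared prediction error cancels within each round, so its sum never needs to be bounded.

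The deterministic arguments about credits and promising items (Lemmas 2.1 and 3.4) are those of Deb et al. (2026). We reprove them in condensed form, with one credit lemma serving both algorithms. All lemmas are proved in full in the appendices.

## 2 Problem Formulation

In round $t$ the learner sees items $\mathcal S_t=\{x_{t,1},\dots,x_{t,K}\}\subset\mathcal D\subset\mathbb R^d$ and a baseline item $x_{b_t}\in\mathcal S_t$. It displays a pair $(x_t,y_t)\in\mathcal S_t^2$ and observes $o_t\in\{0,1\}$. Let $\mathcal H_t^-$ denote everything known just before $o_t$ is revealed, and let $\sigma(z)=1/(1+e^{-z})$.

**Assumption 1 (Bradley–Terry–Luce model).** For some $f:\mathcal D\to\mathbb R$, we have $\mathbb P(o_t=1\mid\mathcal H_t^-)=\sigma(f(x_t)-f(y_t))$.

**Assumption 2 (Bounded range).** For a known $B>0$, we have $|f(x)-f(y)|\le B$ on $\mathcal D$.

Put $\kappa=\min_{|z|\le B}\sigma'(z)=1/(2+2\cosh B)$. Then $\kappa\le\frac14$ and $\kappa B^2\le1$.

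**Regret.** Let $x_t^\star$ maximise $f$ on $\mathcal S_t$. An item has gap $\Delta_t(x)=f(x_t^\star)-f(x)$ and score $s_t(x)=\sigma(-\Delta_t(x))$. Set
$$R_t=\tfrac12\big(\Delta_t(x_t)+\Delta_t(y_t)\big),\qquad \mathrm{Reg}(T)=\sum_{t\le T}R_t .$$

**Assumption 3 (Baseline gap).** The score $s_t^b=s_t(x_{b_t})$ is known, and $\Delta_t(x_{b_t})\le\Delta_h\le B$. Hence $\underline s:=\sigma(-\Delta_h)\le s_t^b\le\frac12$.

**Definition 2.1 (Baseline constraint).** For $\alpha\in(0,1)$, the displayed pairs are *$\alpha$-conservative* if, for every $t$,
$$\Sigma_t:=\sum_{i\le t}\big[\max\{s_i(x_i),s_i(y_i)\}-(1-\alpha)s_i^b\big]\ge0 .$$

**Safety credits.** Both algorithms keep credits $Q_t$, starting from $Q_0=0$. In round $t$ they compute $h_t=\frac12-(1-\alpha)s_t^b$ and a price $P_t$, specified below, and apply the following *credit rule*.

- If $Q_{t-1}+h_t\ge P_t/4$, display a *candidate* pair and set $Q_t=Q_{t-1}+h_t$.
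- Otherwise, display a *fallback* pair with $x_t=x_{b_t}$ and set $Q_t=Q_{t-1}+\alpha s_t^b$.

Let $\mathcal A_t$ be the set of candidate rounds up to $t$, and let $N_t=t-|\mathcal A_t|$ count the fallbacks. Define $r_t=R_t$ on candidate rounds and $r_t=\Delta_t(y_t)$ on fallback rounds, so that $0\le r_t\le B$.

**Lemma 2.1 (Credit rule).** *Suppose a trajectory and a function $\Gamma$ satisfy, for every $t$,*
$$\sum_{i\in\mathcal A_t}r_i\le P_t\le\Gamma(t)\qquad\text{and}\qquad\sum_{i\le t}r_i\le\Gamma(t).\tag{1}$$
*Then the pairs are $\alpha$-conservative, every fallback round $t$ satisfies $4\alpha\underline s\,t<\Gamma(t)$, and $\mathrm{Reg}(T)\le\Gamma(T)+\frac12\Delta_hN_T$ for every $T$.*

The proof is in Appendix A.1. For each algorithm it remains to establish (1).

**Likelihood ratios.** The logistic loss
$$\ell_t(g)=\log\big(1+e^{g(x_t)-g(y_t)}\big)-o_t\big(g(x_t)-g(y_t)\big)$$
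is the negative log-probability of $o_t$ under the utility $g$. If $g_t$ is determined by $\mathcal H_t^-$, then
$$\mathbb E\big[e^{\ell_t(f)-\ell_t(g_t)}\mid\mathcal H_t^-\big]=1,\tag{2}$$
because the left side is the sum of the probabilities that $g_t$ assigns to the two outcomes. We will combine this with Ville's inequality (Ville, 1939): a nonnegative martingale with $M_0=1$ satisfies $\mathbb P(\exists t:M_t\ge1/\delta)\le\delta$.

## 3 Linear Utilities: Predicting with a Tie

**Assumption 4 (Linear utility).** We have $f(x)=\langle\theta^\star,x\rangle$, where $\theta^\star\in\Theta=\{\theta:\|\theta\|_2\le S\}$ and $\|x\|_2\le L$ on $\mathcal D$. We take $B=2LS$.

**Estimator.** Fix $\lambda>0$ and $\delta\in(0,1)$. Write $z_t=x_t-y_t$ and $\|z\|_V^2=z^\top Vz$, and let $\ell_t(\theta)$ be the loss of $\langle\theta,\cdot\rangle$. Define
$$V_t=\lambda I+\sum_{i<t}z_iz_i^\top,\qquad F_t(\theta)=\frac\lambda2\|\theta\|_2^2+\sum_{i<t}\ell_i(\theta),\qquad\hat\theta_t=\arg\min_{\Theta}F_t,$$
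$$D(t)=d\log\Big(1+\frac{4L^2t}{\lambda d}\Big),\qquad\beta_t=\frac1\kappa\Big[\frac12\sqrt{D(t-1)+2\log(1/\delta)}+\sqrt\lambda S\Big].$$

**Algorithm 1 (MaxInP-BC; Deb et al., 2026).** In round $t$:

1. Form the promising set
$$\mathcal C_t=\{x\in\mathcal S_t:\langle\hat\theta_t,y-x\rangle\le\beta_t\|y-x\|_{V_t^{-1}}\text{ for all }y\in\mathcal S_t\}.$$
It is nonempty, since it contains every maximiser of $\langle\hat\theta_t,\cdot\rangle$ on $\mathcal S_t$.
2. Take as candidate a pair attaining $w_t=\max_{x,y\in\mathcal C_t}\|x-y\|_{V_t^{-1}}$, and set $c_t=\min\{B,2\beta_tw_t\}$.
3. Take as fallback $(x_{b_t},y)$, where $y\in\mathcal C_t$ maximises $\|x_{b_t}-y\|_{V_t^{-1}}$.
4. Apply the credit rule with $P_t=c_t+\sum_{i\in\mathcal A_{t-1}}c_i$.

The original description tracks the budget $\Lambda_t=Q_t-\frac14\sum_{i\in\mathcal A_t}c_i$ and makes identical decisions.

**One potential.** Both prediction loss and regret will be bounded through $u_t=\|z_t\|^2_{V_{t+1}^{-1}}$. The next lemma is the usual determinant calculation (Appendix A.2).

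**Lemma 3.1 (Potential).** *For every $t$, $\ \sum_{i\le t}u_i\le D(t)$ and $\min\{1,\|z_t\|^2_{V_t^{-1}}\}\le2u_t$.*

**The tie predictor.** Replace the unseen outcome $o_t$ in $F_{t+1}$ by $\frac12$, and minimise:
$$\bar F_t(\theta)=F_t(\theta)+\log\big(1+e^{z_t^\top\theta}\big)-\tfrac12z_t^\top\theta,\qquad\bar\theta_t=\arg\min_\Theta\bar F_t .$$
The vector $\bar\theta_t$ is determined by $\mathcal H_t^-$. The algorithm never computes it.

**Lemma 3.2 (Loss of the tie predictor).** *For every $t$ and either outcome,*
$$\ell_t(\bar\theta_t)\le F_{t+1}(\hat\theta_{t+1})-F_t(\hat\theta_t)+\frac{u_t}{8\kappa}.$$

**Lemma 3.3 (Anytime confidence ellipsoid).** *The event $\mathcal E=\{\|\hat\theta_t-\theta^\star\|_{V_t}\le\beta_t\text{ for all }t\}$ has probability at least $1-\delta$.*

*Proof sketch.* Revealing $o_t$ changes the strongly convex function $\bar F_t$ only by the linear term $\pm\frac12z_t^\top\theta$, which gives Lemma 3.2. Thus the predictor fits the data almost as well as $\hat\theta_t$. By (2), $\theta^\star$ fits almost as well as the predictor. Hence $\theta^\star$ nearly minimises $F_t$ and must lie near $\hat\theta_t$. Both proofs are in Appendix A.3.

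**Regret certificates.** With $\bar\beta_t=\max\{B/2,\beta_t\}$ and $\sup\emptyset=0$, define
$$G(t)=4\bar\beta_t\sqrt{2tD(t)},\qquad N_{\rm cons}=\sup\{t\in\mathbb N_{\ge1}:4\alpha\underline s\,t<G(t)\}.$$

**Lemma 3.4 (Certificates).** *On $\mathcal E$, for every $t$, we have $r_t\le c_t$ and $\sum_{i\le t}c_i\le G(t)$.*

The proof is in Appendix A.4.

**Main result.**

**Theorem 3.1 (Anytime safety and regret; Deb et al., 2026).** *Under Assumptions 1–4, run Algorithm 1 with $\alpha,\delta\in(0,1)$ and $\lambda>0$. With probability at least $1-\delta$, the pairs are $\alpha$-conservative and, for all $T\ge1$,*
$$N_T\le\min\{T,N_{\rm cons}\},\qquad\mathrm{Reg}(T)\le G(T)+\tfrac12\Delta_hN_{\rm cons}.$$
*Here $N_{\rm cons}<\infty$. For fixed $L,S,\lambda$, up to logarithmic factors,*
$$\mathrm{Reg}(T)=\tilde{\mathcal O}\Big(\frac{d\sqrt T}{\kappa}+\frac{\Delta_hd^2}{\kappa^2\alpha^2\underline s^2}\Big).$$

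*Proof.* (a) **Safety, fallbacks and regret.** On $\mathcal E$, Lemma 3.4 gives (1) with $\Gamma=G$. By Lemma 2.1, the pairs are $\alpha$-conservative, no fallback occurs after time $N_{\rm cons}$, and the regret bound holds.

(b) **Rate.** We have $G(t)\le c\,(d/\kappa)\sqrt t\log(2t/\delta)$ for a constant $c=c(L,S,\lambda)$. Put $a=cd/(4\kappa\alpha\underline s)$. If $4\alpha\underline s\,t<G(t)$, then
$$\sqrt t<a\log(2t/\delta)\le4a(2t/\delta)^{1/4}.$$
This gives $t<512a^4/\delta$. Substituting into the logarithm gives $N_{\rm cons}\le a^2\log^2(1024a^4/\delta^2)$. ∎

**Remark (Origin of the predictor).** Using the current covariate before its label arrives is the idea of the Vovk–Azoury–Warmuth forecaster (Vovk, 2001; Azoury and Warmuth, 2001). For logistic regression, Jézéquel et al. (2020) regularise with the losses of both possible labels, and our tie term is the average of those two losses. Mixture predictors, as in Clerico et al. (2025), can give smaller radii but require integrating over the parameter. The tie predictor reaches $\beta_t$ using only strong convexity, which the last step of Lemma 3.3 needs anyway.

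## 4 General Utility Functions

**Assumption 5 (Realizability and logistic oracle).** The utility $f$ lies in a class $\mathcal F$ whose members obey the range bound of Assumption 2. Before its $m$-th pair is drawn, an oracle outputs a function $\hat f_m$ that obeys the same bound. From a fresh start, on every adaptive sequence and for all $n$,
$$\sum_{m\le n}\ell_m(\hat f_m)-\inf_{g\in\mathcal F}\sum_{m\le n}\ell_m(g)\le\mathcal R_{\log}(n).$$
The function $\mathcal R_{\log}\ge0$ is known, nondecreasing and $o(n)$.

**Epochs.** Epoch $k\ge0$ consists of rounds $2^k,\dots,2^{k+1}-1$. Its parameters are
$$\iota_k=\log\frac{3\cdot2^k(k+1)(k+2)}{\delta},\qquad E_k=\frac{8\mathcal R_{\log}(2^k)}\kappa+\frac{5\iota_k}{\kappa^2},\qquad C_k=\frac3{\sqrt2}\sqrt{KE_k}+B\sqrt{2\iota_k}.$$
Round $t$ has position $m(t)=t-2^{k(t)}+1$ in epoch $k(t)=\lfloor\log_2t\rfloor$. Set
$$\gamma_t=\sqrt{8Km(t)/E_{k(t)}},\qquad G_{\rm IGW}(t)=\sum_{k<k(t)}C_k\sqrt{2^k}+C_{k(t)}\sqrt{m(t)}.$$

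**Algorithm 2 (BTIGW-BC; Deb et al., 2026).** Restart the oracle at the beginning of each epoch. In round $t$:

1. Let $\hat a$ maximise $\hat f_t(x_{t,a})$, and put $g_a=\hat f_t(x_{t,\hat a})-\hat f_t(x_{t,a})$.
2. Set $p_t(a)=1/(K+\gamma_tg_a)$ for $a\ne\hat a$, and give $\hat a$ the remaining mass. This is inverse gap weighting (IGW).
3. Apply the credit rule with $P_t=G_{\rm IGW}(t)$. After the branch is chosen, draw both items independently from $p_t$ for a candidate, or draw $y_t$ alone for a fallback.
4. Pass the comparison and its outcome to the oracle.

**Two one-round inequalities.** Write
$$\varepsilon_t=(\hat f_t-f)(y_t)-(\hat f_t-f)(x_t),\qquad Z_t=e^{\ell_t(f)-\ell_t(\hat f_t)}.$$
Let $\mathbb E_t$ condition on everything known just before the pair is drawn, including the branch.

**Lemma 4.1 (IGW).** *On either branch, $\ \mathbb E_t\big[r_t-\frac{\gamma_t}4\varepsilon_t^2\big]\le2(K-1)/\gamma_t$.*

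**Lemma 4.2 (Square-root likelihood ratio).** *For every $t$, $\ \mathbb E[\sqrt{Z_t}\mid\mathcal H_t^-]\le1-\kappa\varepsilon_t^2/8$.*

Lemma 4.1 is the inequality of Foster and Rakhlin (2020) for the sampling rule of Abe and Long (1999), centred at the other displayed item as in Sekhari et al. (2023) and Deb et al. (2026). We prove it in Appendix B.1 by a $\chi^2$ calculation like that of Zhu and Mineiro (2022). Lemma 4.2 bounds the Hellinger affinity of two coins (Appendix B.2).

**An anytime envelope.** A large prediction error permits a large gap, but it also shrinks the expectation of $\sqrt{Z_t}$. The oracle guarantee limits how small the product of the $Z_t$ can become.

**Lemma 4.3 (Anytime regret envelope).** *With probability at least $1-\delta$, we have $\sum_{i\le t}r_i\le G_{\rm IGW}(t)$ for all $t$.*

*Proof sketch.* For suitable $\eta$, the error terms of Lemmas 4.1 and 4.2 cancel in $\mathbb E_t[(1+\eta r_t)\sqrt{Z_t}]$. Markov's inequality for the product of these factors gives the claim (Appendix B.3). Using a linear factor in place of an exponential is a device from the Prod algorithm (Cesa-Bianchi et al., 2007).

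**Main result.** Define
$$A(T)=\frac{\mathcal R_{\log}(T)}\kappa+\frac1{\kappa^2},\qquad N_{\rm IGW}=\sup\{t\in\mathbb N_{\ge1}:4\alpha\underline s\,t<G_{\rm IGW}(t)\}.$$

**Theorem 4.1 (Anytime safety and regret; Deb et al., 2026).** *Under Assumptions 1–3 and 5, run Algorithm 2 with $\alpha,\delta\in(0,1)$. With probability at least $1-\delta$, the pairs are $\alpha$-conservative and, for all $T\ge1$,*
$$N_T\le\min\{T,N_{\rm IGW}\},\qquad\mathrm{Reg}(T)\le G_{\rm IGW}(T)+\tfrac12\Delta_hN_T .$$
*Here $N_{\rm IGW}<\infty$. Up to logarithmic factors in $T$ and $1/\delta$,*
$$\mathrm{Reg}(T)=\tilde{\mathcal O}\Big(\sqrt{KT\,A(T)}+\frac{\Delta_hK\,A(T)}{\alpha^2\underline s^2}\Big).$$

*Proof.* (a) **Safety, fallbacks and regret.** Since $r_i\ge0$, Lemma 4.3 gives (1) with $P_t=\Gamma(t)=G_{\rm IGW}(t)$. Apply Lemma 2.1.

(b) **Rate.** The $E_k$ are nondecreasing, and $\kappa B^2\le1$ gives $C_k\le4\sqrt{KE_k}$. Summing a geometric series yields
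$$G_{\rm IGW}(t)\le14\sqrt{KtE_{k(t)}}.$$
Since $\iota_{k(t)}=\mathcal O(\log(2t/\delta))$, the quantity $E_{k(t)}$ is both $\tilde{\mathcal O}(A(t))$ and $o(t)$. In particular, $N_{\rm IGW}<\infty$. Every fallback round $t\le T$ satisfies $4\alpha\underline s\,t<14\sqrt{KtE_{k(T)}}$, so $N_T\le13KE_{k(T)}/(\alpha\underline s)^2$. Substitute these bounds into the regret inequality. ∎

**Remark (Smaller parameters).** The proof of Lemma 4.3 needs only $E_k\ge4(\mathcal R_{\log}(2^k)+2\iota_k)/\kappa$ and $C_k\ge\frac3{\sqrt2}\sqrt{KE_k}$. If Algorithm 2 is run with equality in both, Theorem 4.1 holds with $A(T)=(\mathcal R_{\log}(T)+1)/\kappa$. This removes the $1/\kappa^2$ term.

## 5 Conclusion

Both guarantees of Deb et al. (2026) follow from one credit lemma and a likelihood-ratio calculation. In the linear case, the ratio compares a tie predictor with the true parameter. In the general case, it compares the oracle with the true utility, and its square root absorbs the error term of inverse gap weighting. Neither argument uses any distributional assumption on the item sets. We have not addressed whether the additive cost of conservatism is optimal.

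## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Online-to-confidence-set conversions and application to sparse stochastic bandits. *AISTATS*, 2012.
- N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. *ICML*, 1999.
- K. Azoury and M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 2001.
- N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- E. Clerico, H. Flynn, W. Kotłowski and G. Neu. Confidence sequences for generalized linear models via regret analysis. arXiv:2504.16555, 2025.
- R. Deb, M. Ghavamzadeh and A. Banerjee. Conservative dueling bandits: Preference learning under baseline constraints. arXiv:2610.36708, 2026.
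- N. Emmenegger, M. Mutný and A. Krause. Likelihood ratio confidence sets for sequential decision making. *NeurIPS*, 2023.
- D. Foster, S. Kakade, J. Qian and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.
- R. Jézéquel, P. Gaillard and A. Rudi. Efficient improper learning for online logistic regression. *COLT*, 2020.
- A. Kazerouni, M. Ghavamzadeh, Y. Abbasi-Yadkori and B. Van Roy. Conservative contextual linear bandits. *NeurIPS*, 2017.
- J. Kirschner, A. Krause, M. Meziu and M. Mutný. Confidence estimation via sequential likelihood mixing. arXiv:2502.14689, 2025.
- J. Lee, S.-Y. Yun and K.-S. Jun. Improved regret bounds of (multinomial) logistic bandits via regret-to-confidence-set conversion. *AISTATS*, 2024.
- A. Saha. Optimal algorithms for stochastic contextual preference bandits. *NeurIPS*, 2021.
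- A. Sekhari, K. Sridharan, W. Sun and R. Wu. Contextual bandits and imitation learning with preference-based active queries. *NeurIPS*, 2023.
- J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.
- V. Vovk. Competitive on-line statistics. *International Statistical Review*, 2001.
- Y. Wu, R. Shariff, T. Lattimore and C. Szepesvári. Conservative bandits. *ICML*, 2016.
- Y. Yue, J. Broder, R. Kleinberg and T. Joachims. The K-armed dueling bandits problem. *Journal of Computer and System Sciences*, 2012.
- T. Zhang. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*, 2006.
- Y. Zhu and P. Mineiro. Contextual bandits with smooth regret: Efficient learning in continuous action spaces. *ICML*, 2022.

## Appendix A. Proofs for Sections 2 and 3

### A.1 Safety, fallback count, and regret

*Proof of Lemma 2.1.* The better displayed item has gap at most $R_t$. Since $\sigma'\le\frac14$, its score is at least $\frac12-R_t/4$. Hence a candidate round adds at least $h_t-r_t/4$ to $\Sigma$, while a fallback adds at least $\alpha s_t^b$. After a candidate round, (1) and the acceptance test give $\Sigma_t\ge Q_t-P_t/4\ge0$. Fallbacks only increase $\Sigma$, and $\Sigma_0=0$, so $\Sigma_t\ge0$ for all $t$.

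Both $h_i$ and $\alpha s_i^b$ are at least $\alpha\underline s$. A fallback at time $t$ therefore implies
$$\alpha\underline s\,t\le Q_{t-1}+h_t<P_t/4\le\Gamma(t)/4.$$
Finally, $R_t=r_t$ on candidate rounds and $R_t\le r_t+\Delta_h/2$ on fallback rounds. Summing gives the regret bound. ∎

### A.2 The potential

*Proof of Lemma 3.1.* Put $v=\|z_t\|^2_{V_t^{-1}}$. Applying $\det(V\pm zz^\top)=(1\pm\|z\|^2_{V^{-1}})\det V$ with each sign gives
$$1-u_t=\frac{\det V_t}{\det V_{t+1}}=\frac1{1+v}.$$
Thus $u_t=v/(1+v)\ge\frac12\min\{1,v\}$. Since $u_i\le-\log(1-u_i)$, telescoping gives $\sum_{i\le t}u_i\le\log(\det V_{t+1}/\lambda^d)$. By AM–GM on the eigenvalues, $\det V_{t+1}\le(\lambda+4L^2t/d)^d$. ∎

### A.3 The tie predictor and the confidence ellipsoid

On $\Theta$ we have $|z_i^\top\theta|\le B$, so
$$\nabla^2F_t(\theta)=\lambda I+\sum_{i<t}\sigma'(z_i^\top\theta)z_iz_i^\top\succeq\kappa V_t,\qquad\nabla^2\bar F_t=\nabla^2F_{t+1}\succeq\kappa V_{t+1}.$$
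At a minimiser over a convex set, the derivative in every feasible direction is nonnegative. Taylor's theorem therefore gives, for all $\theta\in\Theta$,
$$F_t(\theta)-F_t(\hat\theta_t)\ge\frac\kappa2\|\theta-\hat\theta_t\|^2_{V_t},\qquad\bar F_t(\theta)-\bar F_t(\bar\theta_t)\ge\frac\kappa2\|\theta-\bar\theta_t\|^2_{V_{t+1}}.\tag{3}$$

*Proof of Lemma 3.2.* Let $\rho=\|\hat\theta_{t+1}-\bar\theta_t\|_{V_{t+1}}$. We have $F_{t+1}(\theta)=\bar F_t(\theta)-(o_t-\frac12)z_t^\top\theta$ and $|o_t-\frac12|=\frac12$. By (3) and Cauchy–Schwarz,
$$F_{t+1}(\hat\theta_{t+1})-F_{t+1}(\bar\theta_t)\ge\frac\kappa2\rho^2-\frac12\sqrt{u_t}\,\rho\ge-\frac{u_t}{8\kappa}.$$
Combine this with $F_{t+1}(\bar\theta_t)=F_t(\bar\theta_t)+\ell_t(\bar\theta_t)\ge F_t(\hat\theta_t)+\ell_t(\bar\theta_t)$. ∎

*Proof of Lemma 3.3.* By (2), the process $\prod_{i<t}e^{\ell_i(\theta^\star)-\ell_i(\bar\theta_i)}$ is a nonnegative martingale for $(\mathcal H_t^-)$ that starts at one. By Ville's inequality, with probability at least $1-\delta$, for all $t$,
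$$\sum_{i<t}\ell_i(\theta^\star)-\log\frac1\delta\le\sum_{i<t}\ell_i(\bar\theta_i)\le F_t(\hat\theta_t)+\frac{D(t-1)}{8\kappa}.$$
The second inequality sums Lemma 3.2, using $F_1(\hat\theta_1)=0$ and Lemma 3.1. On this event, (3) gives
$$\kappa^2\|\theta^\star-\hat\theta_t\|^2_{V_t}\le2\kappa\big[F_t(\theta^\star)-F_t(\hat\theta_t)\big]\le\frac{D(t-1)}4+2\kappa\log\frac1\delta+\kappa\lambda S^2.$$
As $\kappa\le\frac14$, the right side is at most $\frac14[D(t-1)+2\log(1/\delta)]+\lambda S^2\le\kappa^2\beta_t^2$. ∎

### A.4 The regret certificates

*Proof of Lemma 3.4.* Write $\|\cdot\|$ for $\|\cdot\|_{V_t^{-1}}$. On $\mathcal E$, Cauchy–Schwarz gives, for every $y\in\mathcal S_t$,
$$0\le\Delta_t(y)\le\langle\hat\theta_t,x_t^\star-y\rangle+\beta_t\|x_t^\star-y\|.$$
Hence $x_t^\star\in\mathcal C_t$. If also $y\in\mathcal C_t$, the right side is at most $2\beta_t\|x_t^\star-y\|\le2\beta_tw_t$. Gaps never exceed $B$, so every promising item has gap at most $c_t$. This proves $r_t\le c_t$ on both branches.

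On a candidate round, $w_t=\|z_t\|$. On a fallback round, all of $\mathcal C_t$ lies within distance $\|z_t\|$ of the baseline, so $w_t\le2\|z_t\|$. In either case, Lemma 3.1 gives
$$c_t\le4\bar\beta_t\min\{1,\|z_t\|\}\le4\bar\beta_t\sqrt{2u_t}.$$
Since $\bar\beta_t$ is nondecreasing, Cauchy–Schwarz yields $\sum_{i\le t}c_i\le4\bar\beta_t\sqrt{2t\sum_{i\le t}u_i}\le G(t)$. ∎

## Appendix B. Proofs for Section 4

### B.1 The IGW inequality

*Proof of Lemma 4.1.* Write $p=p_t$ and $\gamma=\gamma_t$. Under $\mathbb E_t$, on both branches, $y_t=x_{t,J}$ with $J\sim p$ independent of $x_t$, and $\mathbb E_tr_t=\mathbb E_t\Delta_t(y_t)$. It therefore suffices to fix $x_t$ and bound the average of $\Delta_t(y_t)-\gamma\varepsilon_t^2/4$ over $J$.

Let $\star$ be the index of $x_t^\star$, and put $\xi_a=(\hat f_t-f)(x_{t,a})-(\hat f_t-f)(x_t)$. Then
$$\varepsilon_t=\xi_J,\qquad\Delta_t(y_t)=g_J-g_\star+\xi_J-\xi_\star.$$
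The definition of $p$ gives $\mathbb E g_J\le(K-1)/\gamma$. It also gives $1/p(a)\le K+\gamma g_a$ for every $a$, including $\hat a$, because $p(\hat a)\ge1/K$.

Let $\phi=1-\mathbf 1\{J=\star\}/p(\star)$, so that $\mathbb E\phi^2=1/p(\star)-1$. By AM–GM,
$$\mathbb E\xi_J-\xi_\star=\mathbb E[\phi\,\xi_J]\le\frac{\mathbb E\phi^2}\gamma+\frac\gamma4\mathbb E\xi_J^2\le\frac{K-1}\gamma+g_\star+\frac\gamma4\mathbb E\xi_J^2.$$
Adding $\mathbb Eg_J-g_\star$ to both sides proves the claim. ∎

### B.2 The square-root likelihood ratio

*Proof of Lemma 4.2.* Let $\pi$ and $\hat\pi$ be the probabilities of $o_t=1$ under $f$ and $\hat f_t$. The expectation in question is $H=\sqrt{\pi\hat\pi}+\sqrt{(1-\pi)(1-\hat\pi)}$. Put $X=\sqrt{\pi(1-\hat\pi)}$ and $Y=\sqrt{\hat\pi(1-\pi)}$. Then $X/Y=e^{\varepsilon_t/2}$. Also $XY\ge\kappa$, because $\sigma'=\sigma(1-\sigma)$ and both utility differences lie in $[-B,B]$. Expanding the squares gives
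$$1-H^2=(X-Y)^2=XY\big(2\cosh(\varepsilon_t/2)-2\big)\ge\kappa\varepsilon_t^2/4.$$
Hence $H\le(1+H^2)/2\le1-\kappa\varepsilon_t^2/8$. ∎

### B.3 The envelope from one product

*Proof of Lemma 4.3.* Fix an epoch $k$ and number its rounds $m=1,\dots,2^k$. Write $E,\iota,\mathcal R$ for $E_k,\iota_k,\mathcal R_{\log}(2^k)$, so that $\gamma_m=\sqrt{8Km/E}$. Fix $j\le2^k$ and set
$$\eta=\frac\kappa{2\gamma_j},\qquad W=\prod_{m\le j}(1+\eta r_m)\sqrt{Z_m}.$$

*Upper bound on $W$.* Let $m\le j$. Both $r_m\ge0$ and $\varepsilon_m$ are determined before the outcome, and $\kappa/8=\eta\gamma_j/4\ge\eta\gamma_m/4$. Average over the outcome with Lemma 4.2, and then over the pair with Lemma 4.1:
$$\mathbb E_m\big[(1+\eta r_m)\sqrt{Z_m}\big]\le\mathbb E_m\Big[1+\eta r_m-\frac\kappa8\varepsilon_m^2\Big]\le1+\frac{2\eta(K-1)}{\gamma_m}.$$
By the tower rule, $\mathbb EW\le\exp\big(2\eta(K-1)\sum_{m\le j}1/\gamma_m\big)$. Markov's inequality then gives, with probability at least $1-e^{-\iota}$,
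$$\log W\le\iota+2\eta(K-1)\sum_{m\le j}\frac1{\gamma_m}.$$

*Lower bound on $W$.* Assumption 5 gives $\sum_{m\le j}\log Z_m\ge-\mathcal R$. For $x\ge0$ we have $\log(1+x)\ge x-x^2/2$. Moreover, $\eta r_m^2/2\le\kappa B^2/(4\gamma_j)\le1/\gamma_m$. Hence, on every trajectory,
$$\log W\ge\eta\sum_{m\le j}\Big(r_m-\frac1{\gamma_m}\Big)-\frac{\mathcal R}2.$$

*Combining the bounds.* With probability at least $1-e^{-\iota}$,
$$\sum_{m\le j}r_m\le2K\sum_{m\le j}\frac1{\gamma_m}+\gamma_j\frac{\mathcal R+2\iota}\kappa\le\sqrt{2KjE}+\frac{\gamma_jE}4=\frac3{\sqrt2}\sqrt{KjE}\le C_k\sqrt j .$$
The second inequality uses $\sum_{m\le j}m^{-1/2}\le2\sqrt j$ and $E\ge4(\mathcal R+2\iota)/\kappa$, which holds because $\kappa\le\frac14$.

Over all $k$ and $j$, the failure probabilities sum to at most
$$\sum_{k\ge0}2^ke^{-\iota_k}=\sum_{k\ge0}\frac{\delta}{3(k+1)(k+2)}=\frac\delta3.$$
Outside these failures, adding the bounds for the completed epochs and the current one gives $\sum_{i\le t}r_i\le G_{\rm IGW}(t)$ for every $t$. ∎
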